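# Convergence of Primal-Dual Path-Following Iterates Is Undecidable in Sufficiently Wide Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the feasible long-step primal-dual path-following method for linear programming, in exact arithmetic and with a fixed rational centering parameter $\sigma\le 1/2$. For every sufficiently wide neighborhood of the central path with rational parameter, we show that there is a single linear program, with rational data, on which the method simulates a universal counter machine. The input is encoded in the starting point. From these starting points the duality gap always tends to zero linearly, but the iterates converge if and only if the machine halts. Hence no algorithm can decide whether the iterates converge, or whether the steps are eventually full, and the asymptotic linear rate is not computable. The same holds for the fraction-to-the-boundary rule with a rational fraction close enough to one. The program has more than one solution, and the required width is not made explicit.

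**Keywords** Primal-dual path-following algorithm · Linear programming · Iteration sequence · Rate of convergence · Undecidability

**Mathematics Subject Classification (2020)** 90C51 · 90C05 · 03D35

## 1 Introduction and Overview

This paper concerns the iterates produced by the path-following method for the pair of linear programs

$$
\min\{c'x: Ax=b,\ x\ge 0_n\},\qquad \max\{b'y: A'y+z=c,\ z\ge 0_n\},\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank and the prime denotes transposition. We write $\Lambda$ for the set of primal-dual solutions. At a feasible point $w=(x,y,z)$ with $x,z>0_n$, put $\mu(w):=x'z/n$. For a fixed centering parameter $\sigma\in\,]0,1[$, the Newton direction $\Delta w$ is the unique solution of

$$
A\Delta x=0_m,\qquad A'\Delta y+\Delta z=0_n,\qquad z_i\Delta x_i+x_i\Delta z_i=\sigma\mu(w)-x_iz_i\quad(i=1,\dots,n).\tag{2}
$$

The method sets $w^{r+1}:=w^r+\alpha_r\Delta w^r$, so that $\mu_r:=\mu(w^r)$ satisfies $\mu_{r+1}=(1-\alpha_r+\alpha_r\sigma)\mu_r$. Given $\gamma\in\,]0,1[$, the wide neighborhood of the central path is

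$$
\mathcal W(\gamma):=\{w\text{ feasible}: x,z>0_n,\ x_iz_i\ge\gamma\mu(w)\text{ for all }i\}.\tag{3}
$$

We consider the two usual step rules.

- **(N)** $\alpha_r$ is the largest $\alpha\in[0,1]$ such that $w^r+\alpha\Delta w^r\in\mathcal W(\gamma)$.
- **(R)** $\alpha_r$ is the largest $\alpha\in[0,1]$ such that $x^r+\alpha\Delta x^r\ge\gamma x^r$ and $z^r+\alpha\Delta z^r\ge\gamma z^r$.

Rule (N) gives the long-step method, which goes back to Kojima, Mizuno and Yoshise [11] and has polynomial complexity; see [18, Chapter 5]. Rule (R) takes the fraction $1-\gamma$ of the step to the boundary.

Our starting point is the work of Argáez, Cánovas and Parra [1], who look for constants that measure the speed of path-following and can be computed from the data. For the scheme with full steps, [1, Theorem 4] bounds the distance to $\Lambda$ by means of a calmness modulus taken at the limit of the iterates. The existence of this limit is a hypothesis. The superlinear estimate in [1, Corollary 3] requires, moreover, that $\Lambda$ be a singleton. One is led to ask whether the data determine, in a computable way, if the limit exists, if the steps are eventually full, and what the rate is.

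The first of these questions has a long history. Tapia, Zhang and Ye [17] described the convergence of the iteration sequence on degenerate problems as an important open question. They proved it under assumptions slightly stronger than those giving superlinear convergence of the gap. Gonzaga and Tapia [10] proved convergence for the Mizuno–Todd–Ye algorithm, and Bonnans and Gonzaga [3] obtained general sufficient conditions for methods based on Newton steps. Potra [16] studied superlinear convergence of the iterates. Chaotic behavior has been observed for affine scaling, which is a different method [4, 5].

We show that all three questions have a negative answer for the method (2) with either step rule. Let $\sigma\le1/2$ and $\gamma$ be rational, with $\gamma$ sufficiently small. Theorem 1 provides one linear program with the following property. For every recursively enumerable set $H\subset\mathbb N$ there are rational starting points $\tilde w+2^{-j}\hat w$, $j\in\mathbb N$, from which

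$$
\{w^r\}\text{ converges}\iff \alpha_r=1\text{ for all large }r\iff j\in H.
$$

Thus no computable criterion, in terms of calmness or otherwise, characterizes convergence of the iterates. The asymptotic rate cannot be computed either (Corollaries 1 and 2).

The closest results we know of concern the simplex method, whose pivot sequence can solve NP-hard and even PSPACE-complete problems [7, 8]. Undecidability by simulation of machines is well known for piecewise affine maps [2, 12, 14], and we borrow from that tradition the coding of a counter by a power of $1/2$. We are not aware of an earlier undecidability result for an interior point method.

In contrast with [2, 12, 14], the map is not at our disposal here. We therefore construct the trajectories first, one coordinate at a time, and the linear program afterwards. Each coordinate must obey a scalar recurrence, and the coordinates must jointly satisfy finitely many orthogonality relations. We enforce the latter by adding further coordinates with suitable multiplicities. Repeated constraints were used in [6] to bend the central path.

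The paper is organized as follows. Section 2 introduces the scalar recurrence and the graph of a machine. Section 3 proves that the orthogonality relations can always be enforced. Section 4 applies this to the path-following method.

## 2 Preliminaries and First Results

From now on $\sigma\in\,]0,1/2]$ is a fixed rational number, and $\sigma_\varepsilon:=1-\varepsilon+\varepsilon\sigma$ for $\varepsilon\in[0,1[$. The indicator vector of a set $K$ is denoted by $1_K$.

### 2.1 The Newton Step in a Single Coordinate

A *state* is a pair $(x,s)$ of real numbers. We write $(x,s)\rightsquigarrow(\hat x,\hat s)$, and speak of a *transition*, when

$$
\hat xs+\sigma x\hat s=\sigma+xs.\tag{4}
$$

The *damped state* of this transition is

$$
(x^\circ,s^\circ):=\left((1-\varepsilon)x+\varepsilon\hat x,\ \frac{(1-\varepsilon)s+\varepsilon\sigma\hat s}{\sigma_\varepsilon}\right).\tag{5}
$$

For vectors, (4) and (5) are read coordinatewise. The variable $s$ stands for $z/\mu(w)$.

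**Lemma 1** *Let $c=0_n$, $Ax=A\hat x=b$, $s,\hat s\in(\ker A)^\perp$ and $(x,s)\rightsquigarrow(\hat x,\hat s)$. Then $\hat x'\hat s=n$. Suppose also that $x,s>0_n$ and $x's=n$. Then, at the feasible point $(x,y,\mu s)$ with $\mu>0$,*

$$
\Delta x=\hat x-x,\qquad \Delta z=\mu(\sigma\hat s-s).
$$

*In the variables $(x,z/\mu(w))$, the steps of length $1$ and $\varepsilon$ lead to $(\hat x,\hat s)$ and $(x^\circ,s^\circ)$, respectively.*

*Proof* Summing (4) over the coordinates gives $(\hat x-x)'s+\sigma x'\hat s=\sigma n$. Since $\hat x-x$ is orthogonal to $s$ and $\hat s$, the first assertion follows. The last equation in (2) for the stated direction is (4) multiplied by $\mu$. The other two equations hold for a suitable $\Delta y$. □

Either entry of the new state in (4) may be prescribed, and the other is then given by

$$
\hat s=\frac1x+\frac s\sigma\Big(1-\frac{\hat x}{x}\Big),\qquad\text{or}\qquad \hat x=\frac\sigma s+x\Big(1-\sigma\frac{\hat s}{s}\Big).\tag{6}
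$$

In particular $(x,s)\rightsquigarrow(x,1/x)$, which we call a *rest*, and $(x,s)\rightsquigarrow(\sigma/s,s/\sigma)$. Similarly, the predecessors $(\tilde x,\tilde s)$ of $(x,s)$ are given by

$$
\tilde x=\frac{\sigma-x\tilde s}{\sigma s-\tilde s},\qquad\text{or}\qquad \tilde s=\frac{\sigma(1-\tilde xs)}{x-\tilde x}.\tag{7}
$$

Relation (4) is invariant under the *scaling* $(x,s)\mapsto(\lambda x,s/\lambda)$ of both states. Finally, direct substitution shows that, on a line $s=\beta_0+\beta_1x$ with $\beta_0\ne0$,

$$
(x,s)\rightsquigarrow\Big(\frac{\sigma}{\beta_0}+tx,\ -\frac{\beta_1}{\beta_0}+\frac{1-t}{\sigma}s\Big)\qquad\text{for all }t\in\mathbb R.\tag{8}
$$

We shall use states whose entries are rational functions of a parameter $\delta\downarrow0$, with rational coefficients and positive for small $\delta$. Such a function is *moderate* if it has a finite positive limit. A state is *moderate* if both entries are moderate, and *tame* if at least one is.

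**Lemma 2** *Let $(x,s)$ be tame.*

(i) *A chain of at most three transitions leads from $(x,s)$ to $(1,1)$ through moderate states.*

(ii) *A chain of at most seven transitions leads from $(1,1)$ to $(x,s)$ through bounded tame states.*

*Proof* (i) One of the two transitions following (6) leads to a moderate state $(\lambda,1/\lambda)$. If $\lambda\ge1$, prescribe $\hat x=1$ and then rest. If $\lambda<1$, prescribe $\hat s=\sigma$, and note that $(\hat x,\sigma)\rightsquigarrow(1,1)$. By (6), the intermediate state is moderate in both cases.

(ii) Suppose that $x$ and $1/s$ are bounded. The first formula in (7), with a small positive constant $\tilde s$, gives a predecessor whose first entry has the order of $1/s$. Repeating this once, we reach a moderate state whose product of entries has a limit below $1$. Otherwise $s$ and $1/x$ are bounded, and the second formula in (7) serves the same purpose.

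Now let $(x,s)$ be moderate with $\lim xs<1$. As $\tilde s$ runs through $]0,\sigma s[$, the product $\tilde x\tilde s$ in (7) goes from $0$ to $+\infty$. So there is a moderate predecessor whose product $\omega$ has a limit in $]1/2,1[$. Up to scaling, this predecessor is $\big(\sigma^2/(1+\sigma),\ \omega(1+\sigma)/\sigma^2\big)$. By (8) with $t=0$, it is reached from $(1,1)$ through the moderate state $(x_1,s_1)$ defined by

$$
x_1+\sigma s_1=1+\sigma,\qquad \sigma s_1=(1+\sigma)\omega-\frac{\sigma^2}{1+\sigma}.
$$

It remains to go from $(1,1)$ to a given moderate $(\lambda,1/\lambda)$. A scaled copy of the last two transitions in (i) does this. □

### 2.2 Counter Machines and Labelings

A *counter machine* has $k$ counters, with values in $\mathbb N=\{0,1,\dots\}$, and finitely many instructions of three kinds. An *increment* adds one to a counter and jumps to an instruction. A *test* inspects a counter. If the counter is positive, the test subtracts one and takes its *positive jump*; otherwise it takes its *zero jump*. There is also one *halting* instruction.

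Counter machines compute all partial recursive functions [13, Chapter 11]. We may therefore fix a *universal* machine: for every recursively enumerable $H\subset\mathbb N$ there is $i_H\in\mathbb N$ such that the machine, started with counters $(j,i_H,0,\dots,0)$, halts if and only if $j\in H$.

We make two harmless modifications. First, each instruction is preceded by a test of an additional counter that remains zero, and both jumps of this test lead to that instruction. Second, for each instruction that is not the target of any jump, we add a test that jumps either to itself or to that instruction. The latter tests are never executed. Now every instruction is the target of at least one jump, and of at most $g$ jumps, say. Fix an even integer $L\ge200$ such that

$$
12g\,(3/4)^{\lfloor L/3\rfloor-1}<1.\tag{9}
$$

We associate with the machine a directed graph with vertex set $V$. Each instruction is represented by a path with $L$ edges, from its *entry* to its *exit*. Each jump is represented by a path with $L$ edges, from the exit of its instruction to the entry of its target. These paths are called *segments*, and their vertices have *positions* $0,\dots,L$.

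The exit of the halting instruction is denoted by $h$. The exits of tests are called *forks*. We reserve the letter $o$ for a fork, and the letters $p$ and $q$ for its successors along the positive and the zero jump, respectively. We call $o\to q$ a *zero edge*. Distances and adjacency refer to the underlying undirected graph.

A *cell* is the set of all predecessors of some vertex. The cells partition $V\setminus\{h\}$, and only those preceding an entry can have more than one element.

**Definition 1** Let $\varepsilon\in[0,1[$ be rational. An *$\varepsilon$-labeling* assigns a positive rational state $(x_v,s_v)$ to each $v\in V$ so that:

- $(x_u,s_u)\rightsquigarrow(x_v,s_v)$ for every edge $u\to v$ which is not a zero edge;
- at every fork $o$, the damped state of the transition from $o$ to $p$ satisfies $(x^\circ,s^\circ)\rightsquigarrow(x_q,s_q)$.

We add an index $*$, and put $s_*:=1/x_h$ and $V^*:=V\cup\{*\}$.

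For $\varepsilon=0$, the definition simply asks for (4) along every edge.

**Lemma 3** *Let $U\subset V$ be connected, with diameter at most $40$. Suppose that states depending on $\delta$ are given on $U$, that they satisfy (4) along the edges inside $U$, and that they are tame at the vertices having a neighbor outside $U$. Then, for small rational $\delta>0$, they extend to a $0$-labeling which is bounded outside $U$ and equals $(1,1)$ at distance greater than $14$ from $U$. If $h\notin U$, then $x_h$ is moderate.*

*Proof* Starting with each edge that has exactly one end in $U$, lay the appropriate chain from Lemma 2. At most one entry or exit lies within distance $14$ of $U$. If a chain passes through it, the state there is tame, and we lay further chains along its remaining edges. A chain that reaches $h$ is truncated. All other vertices receive $(1,1)$. □

A chain from Lemma 2(i) may also start at a moderate damped state. Hence the same procedure produces $\varepsilon$-labelings, as long as no chain from Lemma 2(ii) has to cross a zero edge.

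## 3 Enforcing the Orthogonality Relations

Each labeling will be one coordinate of a linear program. In view of Lemma 1, differences of $x$-vectors must be orthogonal to all $s$-vectors. Section 3.1 achieves this for the finite control of the machine, and Section 3.2 for its counters.

### 3.1 Constant Labelings: A Dual Approach

The *defect* of a labeling is the matrix

$$
M_{uv}:=(x_u-x_h)s_v,\qquad u\in V,\ v\in V^*.\tag{10}
$$

Its row $h$ is zero. Moreover, if $v$ is an entry and $u\to v$, then (4) gives $M_{vu}-M_{uu}+\sigma M_{uv}=\sigma-\sigma x_hs_v$. So the left-hand side is the same for all predecessors $u$ of $v$. Let $\mathcal E$ be the space of real matrices with these two properties. It does not depend on $\varepsilon$.

**Proposition 1** *For every sufficiently small rational $\varepsilon>0$ there are finitely many $\varepsilon$-labelings such that each rational matrix in $\mathcal E$ is a nonnegative rational combination of their defects.*

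*Proof* It suffices to show that the convex cone generated by all defects is $\mathcal E$. Indeed, finitely many defects then generate it, and a rational linear system with a nonnegative solution has a nonnegative rational solution.

Suppose that this fails along a sequence $\varepsilon\downarrow0$. For each such $\varepsilon$, some nonzero linear functional $M\mapsto\sum C^\varepsilon_{uv}M_{uv}$ on $\mathcal E$ is nonnegative on all defects. Using the relations that define $\mathcal E$, we may assume that $C^\varepsilon_{uv}$ is the same for all predecessors $u$ of $v$. Changing row $h$, we may also assume that every column of $C^\varepsilon$ has sum zero. After normalizing and passing to a subsequence, $C^\varepsilon\to C\neq0$, and $C$ has the same two properties.

All $0$-labelings used below equal $(1,1)$ at two consecutive vertices of each segment. Such a labeling is a limit of $\varepsilon$-labelings: keep all $x_v$, and recompute $s_v$ by (6) after each damped state, observing that the change disappears at the first rest. Hence these labelings satisfy

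$$
\Phi:=\sum_{u\in V,\,v\in V^*}C_{uv}\,x_us_v\ge0.\tag{11}
$$

We shall prove that $C=0$. For $v\in V$, put

$$
I_v:=\sum_{u\to v}C_{uv},\qquad O_v:=\sum_{v\to u}C_{vu},\qquad D_v:=C_{vv}+\sum_{v\to u}C_{uv}.
$$

Let $F_v$ be the sum of $|C_{uv}|$ over all $u\ne v$ not adjacent to $v$. Let $F_v^{(i)}$ be the sum of $F_u$ over all $u$ from which a directed path of $i$ edges leads to $v$.

*Step 1: nonadjacent vertices.* We claim that

$$
C_{uv}\ge0\quad\text{if }u,v\in V\text{ are distinct, nonadjacent, and not the two successors of a fork.}\tag{12}
$$

By (11), it is enough to find labelings in which $x_u$ and $s_v$ have order $1/\delta$, while all other entries, including $s_*$, are bounded. If the distance between $u$ and $v$ exceeds $40$, apply Lemma 3 separately to the state $(1/\delta,1)$ at $u$ and to the state $(1,1/\delta)$ at $v$. Otherwise, we prescribe tame states on the shortest path joining $u$ and $v$, and then apply Lemma 3. There are four cases, each checked by (6).

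(a) The path is directed from $u$ to $v$. Start with $(1/\delta,1)$. Prescribe $x=1$ at the intermediate vertices, except that $x=\delta$ at the last of them. The resulting second entries are moderate. If $s$ is the last of these, prescribe $x_v=\sigma/(2s)$. Then $s_v\sim1/(2\delta)$.

(b) The path is directed from $v$ to $u$. Start with $(1,1/\delta)$. Prescribe $s=1$ at the intermediate vertices, except that $s=\delta$ at the last of them. The resulting first entries are moderate. If $x$ is the last of these, prescribe $s_u=1/(2x)$. Then $x_u\sim\sigma/(2\delta)$.

(c) The path consists of two directed paths ending at an entry. Put $(1/\delta,\sigma)$ at $u$, $(1,1/\delta)$ at $v$, and $(1,1)$ at its other vertices.

(d) The path consists of two directed paths starting at a fork $o$. At $o$ put $(1,\delta)$ if $o\to u$, put $(\delta,1)$ if $o\to v$, and put $(1,1)$ otherwise. Continue towards $v$ as in (a), and towards $u$ as in (b).

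*Step 2: both entries large at one vertex.* Let $S_1:=(\delta,\sigma\delta)$. Let $S_2$ be its predecessor with first entry $\delta^2$, and $S_3$ the predecessor of $S_2$ with second entry $1$. By (7),

$$
S_2\sim(\delta^2,\sigma/\delta),\qquad S_3\sim(\delta/\sigma,1).
$$

The successors of $S_1$ are the states with $x+s=1/\delta+\delta$.

Fix $v\in V$ and rational $\phi,\psi>0$ with $\phi+\psi=1$. For $i=1,2,3$, put $S_i$ at all vertices lying $i$ edges before $v$. Put $(\phi/\delta,\ \psi/\delta+\delta)$ at $v$. At each successor of $v$ prescribe one of the following:

- *type I*: $x=1$, so that $s\sim\psi/(\sigma\delta)$;
- *type II*: $s=1$, so that $x\sim\phi/\delta$.

If $S_2$ sits at a fork, prescribe $s=1$ at the other successor of that fork. This gives a bounded tame state.

If $v$ is not a successor of a fork, Lemma 3 applies, and $s_*$ is bounded. Use type I at all successors of $v$, or type II at all of them, and take the limit of $\delta^2\Phi/\phi$. We get, respectively,

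$$
\psi\,(C_{vv}+O_v/\sigma)+\sigma F_v^{(2)}\ge0,\qquad \psi D_v+\sigma F_v^{(2)}\ge0.
$$

Letting $\psi\uparrow1$,

$$
\sigma C_{vv}+O_v\ge-\sigma^2F_v^{(2)},\qquad D_v\ge-\sigma F_v^{(2)}.\tag{13}
$$

These inequalities also hold for $v=p$. To see this, use the same states in an $\varepsilon$-labeling with $\delta=\varepsilon$. The damped state between $o$ and $p$ tends to $(\phi,\sigma\psi)$. It is therefore moderate, and the zero jump can be filled with bounded states. Now evaluate the functional $C^\varepsilon$ on this labeling, multiply by $\varepsilon^2/\phi$, and let $\varepsilon\downarrow0$.

For $v=q$ we return to $0$-labelings, and a successor of $S_1$ must also be placed at $p$. If $x_p=1$, then $s_p\sim1/\delta$, and the computation above gives

$$
\sigma C_{qq}+O_q\ge-\sigma F_p-\sigma^2F_q^{(2)},\qquad D_q\ge-F_p-\sigma F_q^{(2)}.\tag{14}
$$

If $s_p=1$, then $x_p\sim1/\delta$. Type II with $\phi=\psi=1/2$ gives $\frac14D_q+\frac12C_{pq}+\sigma F_q^{(2)}\ge0$, whence

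$$
D_q\ge-2F_q-4\sigma F_q^{(2)}.\tag{15}
$$

Finally, keep $S_1$ at $o$, together with $S_2$ and $S_3$ before it. Prescribe $x=1$ at one successor of $o$ and $s=1$ at the other, in either order. This yields

$$
C_{pq},\ C_{qp}\ge-\sigma F_q^{(2)}.\tag{16}
$$

*Step 3: small perturbations.* Let $K$ be a cell and $t$ a small rational number. Take $x=1+t$ on $K$ and $x=1$ elsewhere. By (6), $s=1-t/\sigma$ on $K$, $s=1+t(1-\sigma)/\sigma+O(t^2)$ on the successors of $K$, and $s=1$ elsewhere.

Since the columns of $C$ have sum zero, $\Phi=t\sum_{u\in K}\sum_vC_{uv}s_v$. This is nonnegative for both signs of $t$, so its coefficient of $t^2$ is nonnegative. Taking (12) into account, we obtain

$$
\sum_{u\in K}C_{uu}\le(1-\sigma)\sum_{u\in K}O_u.\tag{17}
$$

Combining (17) with the first inequalities in (13) and (14), and using $1+\sigma(1-\sigma)\ge1$, gives

$$
\sum_{u\in K}O_u\ge-\sigma^2\sum_{u\in K}F_u^{(2)}\quad\text{if }K\text{ is not of the form }\{q\},\qquad O_q\ge-\sigma F_p-\sigma^2F_q^{(2)}.\tag{18}
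$$

*Step 4: all $F_v$ vanish.* Suppose that $v$ is not a successor of a fork. Then $I_v+D_v+F_v=0$ by (12), and $I_v=\sum_{u\to v}O_u$. Hence (13) and (18) give

$$
F_v\le\sigma F_v^{(2)}+\sigma^2F_v^{(3)},\tag{19}
$$

with the additional term $\sigma F_p$ on the right when $v$ is the successor of $q$.

Let $\bar F$ be the maximum of $F_v$ over the positions $L-3$, $L-2$ and $L-1$ of all segments. At a fork, (12) and (16) give $I_v+D_v+F_v\le2\sigma\bar F$ for $v=p,q$. Moreover,

$$
I_p+I_q=O_o\ge-\sigma^2\bar F,\qquad D_p\ge-\sigma\bar F.
$$

Averaging the second inequality in (14) and inequality (15), with weights $2/3$ and $1/3$, we get $D_q\ge-\frac23(F_p+F_q)-2\sigma\bar F$. Adding up,

$$
F_p+F_q\le3(7\sigma+\sigma^2)\bar F\le12\bar F.\tag{20}
$$

By (19) and (20), $F_v\le12g\bar F$ at positions $0$, $1$ and $2$ of every segment. Since $\sigma+\sigma^2\le3/4$, induction with (19) gives

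$$
F_v\le12g\,(3/4)^{\lfloor i/3\rfloor}\bar F\qquad\text{at every position }i\le L-1.
$$

By (9), $\bar F=0$. Thus $F_v=0$ for all $v\in V$.

*Step 5: conclusion.* We now have $I_v+D_v=0$ and $D_v\ge0$ for all $v\in V$. By (18), $I_p+I_q\ge0$ at every fork, and $I_v\ge0$ at all remaining vertices. Hence $I_v=D_v=0$ for all $v$. Our normalization then gives $C_{uv}=0$ for every edge $u\to v$, so that $O_v=0$ as well.

By (13) and (14), $C_{vv}\ge0$. By (17) and $C_{hh}=D_h=0$, all $C_{vv}$ vanish. Since $D_v=0$, the only possibly nonzero entries outside column $*$ are $C_{po}=-C_{qo}$ at forks. Apply Step 2 with $v=o$, using type II at one successor and type I at the other. This shows that $C_{po}\ge0$ and $C_{qo}\ge0$, so both vanish.

Now (11) reads $\sum_uC_{u*}x_u\ge0$. Applying Lemma 3 to the state $(1/\delta,1)$ at $u$ gives $C_{u*}\ge0$ for each $u\in V$. This column has sum zero, so $C=0$, a contradiction. □

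*Remark 1* The proposition is false for $\varepsilon=0$. In that case $(x_p-x_q)(s_p-s_q)\le0$ for every labeling, which reflects the uniqueness of the Newton direction. The proof uses the damped step only once, to obtain (13) for $v=p$.

### 3.2 Labelings Depending on a Counter

A counter with content $\nu$ will be represented by $\theta=2^{-\nu}$. Fix a counter $l$, and attach a *multiplier* $\lambda$ to each edge. It is $1/2$ on the edge leaving position $L/2$ of the jump of each increment of $l$. It is $2$ on the corresponding edge of the positive jump of each test of $l$. It is $1$ on all other edges.

An *affine labeling* for $l$ assigns to each vertex a state $(x_v+\theta\xi_v,\ s_v+\theta\zeta_v)$, with rational coefficients, such that:

- its *base* $(x_v,s_v)_{v\in V}$ is an $\varepsilon$-labeling, and $\xi_h=\zeta_h=0$;
- the transitions in Definition 1 hold for all real $\theta$, when $\theta$ is replaced by $\lambda\theta$ at the head of each edge.

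Positivity is required only at $\theta=0$. We call $\xi\zeta'$ the *matrix* of the affine labeling, and denote by $\Gamma$ the set of nonnegative rational combinations of such matrices. The slopes $(\xi,\zeta)$ may be multiplied by any rational number. Multiplying them by $-1$ gives the *reflection*, which has the same base and the same matrix.

Consider a single affine state with slopes $(\xi,\zeta)$. If $\xi\ne0$, the state runs along a line, and its *$t$-step* is the transition (8). If $\xi=0$, its $t$-step is the transition with $\hat x=tx$. In both cases the new state is affine. Its slopes are

$$
\frac1\lambda\Big(t\xi,\ \frac{1-t}{\sigma}\zeta\Big),\qquad\text{and at a fork}\qquad(\xi^\circ,\zeta^\circ)=\Big((1-\varepsilon+\varepsilon t)\xi,\ \frac{1-\varepsilon t}{\sigma_\varepsilon}\zeta\Big).\tag{21}
$$

A $0$-step from a state with $\xi\ne0$ is called a *cut*. If $\xi\zeta<0$, then $\beta_1<0<\beta_0$ in (8), so the $t$-steps with $0\le t<1$ preserve positivity.

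To *close* a partially defined affine labeling, we continue as follows. Each state with $\xi\ne0$, damped states included, is followed by a cut. Each state with $\xi=0\ne\zeta$ is followed by a rest. The resulting constant states are joined to $(1,1)$ as in Lemma 3. In every construction below, an entry either receives a constant state or is reached in the same way along all its incoming segments. So no conflict arises at entries.

Let $\mathcal K$ be the family of cells that do not meet the segment of the halting instruction. For $K\in\mathcal K$, the *pulse* on $K$ is defined as follows. The preceding vertices carry $(1,1)$. All vertices of $K$ carry the same positive base point of the line $x+\sigma s=1+\sigma$, with slopes $(\sigma,-1)$. The labeling is then closed. All its cuts start from states with $\xi\zeta<0$, so it is an affine labeling. Its slopes have the form

$$
\xi=\sigma1_K,\qquad\zeta=-f_K,
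$$

where $f_K$ equals $1$ on $K$ and does not depend on the base point. Put $G_K:=1_Kf_K'$. Thus $-G_K\in\Gamma$.

**Proposition 2** *For every sufficiently small rational $\varepsilon>0$, one has $G_K\in\Gamma$ for all $K\in\mathcal K$.*

*Proof* Fix $K\in\mathcal K$, and let $K^-$ be the set of all predecessors of its vertices. If $K$ is a singleton, $K^-$ is a cell. Otherwise $K^-$ is a union of at most $g$ singleton cells, and we define the pulse on $K^-$, as well as $f_{K^-}$ and $G_{K^-}$, by running their pulses simultaneously.

For $t\ne0$, define a *relay* by starting the pulse on $K^-$, entering $K$ by $t$-steps instead of cuts, and then closing. By (21), its slopes are

$$
\xi=\sigma(1_{K^-}+t\tau_11_K),\qquad \zeta=-f_{K^-}-\rho+t\tau_2f_K.\tag{22}
$$

Here $(\tau_1,\tau_2)=(1/\lambda,\ 1/(\sigma\lambda))$, where $\lambda$ is the multiplier of the edges entering $K$. The only exception is $K=\{q\}$, for which $(\tau_1,\tau_2)=(1-\varepsilon,\ 1/(\sigma\sigma_\varepsilon))$. The vector $\rho$ is independent of $t$ and supported on the successors of $K$.

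To check (22), note that the part of $\zeta$ proportional to $t$ originates on $K$ and propagates as in the pulse on $K$. The remaining part differs from the pulse on $K^-$ only because the steps leaving $K$ are now cuts instead of rests. For $\varepsilon\le1/2$ we have $\tau_1\tau_2\ge1/2$.

We first provide for the term $\rho$. In the pulse on $K^-$, replace the rests leaving $K$ by steps with parameters close to $1$, and then close. If $K$ is a fork, the step to $p$ and the step from the damped state to $q$ have independent parameters. All these steps start from states with $\xi=0\ne\zeta$. By (21), for small rational $\eta>0$ we obtain an affine labeling with

$$
\xi=\sigma1_{K^-},\qquad\zeta=-f_{K^-}+\eta\rho.\tag{23}
$$

By continuity, one value of $\eta$ serves for all $K$ and all small $\varepsilon$. Fix an integer $T>2^{g+3}(1+1/\eta)$.

Next we check that the relays with $t=1/2$ and $t=-T$ have positive bases. For $t=1/2$ all relevant states satisfy $\xi\zeta<0$, so there is nothing to prove. For $t=-T$, take first $\varepsilon=0$, and choose the base point on $K^-$ with $0<x<\sigma^2/((1+\sigma)T)$. Its second entry is at least $1$. By (8), the base point $(\hat x,\hat s)$ on $K$ and the line through it satisfy

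$$
0<\hat x\le\sigma^2,\qquad \hat s\ge\frac2\sigma,\qquad 0<\beta_1=\frac{1+T}{T\sigma^2}\le\frac2{\sigma^2},\qquad \beta_0=\hat s-\beta_1\hat x\ge2.
$$

Hence the cut $(\sigma/\beta_0,\ \hat s/\sigma-\beta_1/\beta_0)$ is positive. These strict inequalities persist for small $\varepsilon>0$. Indeed, if $\xi\ne0$ at a fork, the base point and the line of the damped state tend to those of the fork as $\varepsilon\downarrow0$. If instead the relay starts at $p$, the damped state has $\xi^\circ\zeta^\circ<0$.

Give the relays with $t=1/2$ and $t=-T$ the weights $2T/(2T+1)$ and $1/(2T+1)$. The mean of $t$ is then $0$, and the mean of $t^2$ is $T/2$. Adding $1/\eta$ times the matrix of (23), and dividing by $\sigma$, we obtain

$$
\tau_1\tau_2\frac T2\,G_K-\Big(1+\frac1\eta\Big)G_{K^-}\in\Gamma.\tag{24}
$$

If $K^-$ has $i>1$ vertices, their pulses may be run simultaneously with arbitrary signs of the slopes. The matrices of the $2^i$ sign patterns add up to $-\sigma2^i\sum_{u\in K^-}G_{\{u\}}$, and the all-positive pattern has matrix $-\sigma G_{K^-}$. By adding multiples of the other patterns, we may therefore replace $G_{K^-}$ in (24) by $2^i\sum_{u\in K^-}G_{\{u\}}$.

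Now sum (24) over $K\in\mathcal K$. Each cell is contained in $K^-$ for at most two cells $K$. We obtain an element of $\Gamma$ that is a combination of the matrices $G_K$, $K\in\mathcal K$, with all coefficients at least

$$
T/4-2^{g+1}(1+1/\eta)>0.
$$

Since $-G_K\in\Gamma$ for each $K$, the conclusion follows. □

## 4 Application to the Convergence of the Path-Following Method

We can now state the main result. All iterations are performed in exact arithmetic.

**Theorem 1** *Let $\sigma\in\,]0,1/2]$ be rational. For every sufficiently small rational $\varepsilon>0$ there exist $\gamma_0>0$ and $N\in\mathbb N$ with the following property. For each rational $\gamma\in\,]0,\gamma_0]$, and each of the rules* (N) *and* (R), *there is a pair (1) with rational data such that, for every recursively enumerable set $H\subset\mathbb N$, there are rational vectors $\tilde w,\hat w$ satisfying the following for all $j\in\mathbb N$:*

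(i) *The point $w^0:=\tilde w+2^{-j}\hat w$ belongs to $\mathcal W(\gamma)$. The sequence generated from it stays in $\mathcal W(\gamma)$, and satisfies $\alpha_r\in\{\varepsilon,1\}$ and $\mu_{r+2}\le\sigma\mu_r$ for all $r$.*

(ii) *If $j\in H$, then $\alpha_r=1$ for all large $r$, and $\{w^r\}$ converges to a point of $\Lambda$ which does not depend on $j$.*

(iii) *If $j\notin H$, then $\{x^r\}$ does not converge, and $\alpha_r=\varepsilon$ at least once in every $N$ consecutive iterations.*

*Proof* Fix $\varepsilon$ so small that Proposition 1 holds, and that Proposition 2 holds for every counter.

*Step 1: the zero tests.* For each fork $o$ we define an affine labeling for the counter being tested, which we call its *trigger*. Put

$$
a:=\frac{\varepsilon\sigma-\sigma_\varepsilon\gamma/8}{6+\varepsilon}\ \text{ under (N)},\qquad a:=\frac{\varepsilon\sigma}{6+\varepsilon+\gamma}\ \text{ under (R)},\qquad \chi:=\frac{7a}{\varepsilon\sigma}-\frac23 .
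$$

As $\gamma\downarrow0$, the number $a$ has a positive limit, and $\chi$ tends to $7/(6+\varepsilon)-2/3\in\,]1/3,1/2[$. Put the constant state $(1,a)$ at $o$, and reach it from $(1,1)$ by Lemma 2, with $\gamma$ in the role of $\delta$. At $p$ put

$$
s_p(\theta):=\frac13-\chi\theta,\qquad x_p(\theta):=1+\frac{\sigma}{a}\big(1-s_p(\theta)\big),
$$

and then close. The slopes are $\xi=(\sigma\chi/a)1_{\{p\}}$ and $\zeta=-\chi f_{\{p\}}$. So the matrix of the trigger is a negative rational multiple of $G_{\{p\}}$.

For small $\gamma$ and $-1\le\theta\le1/2$, we have $s_p(\theta)\in[1/12,5/6]$ and $x_p(\theta)>1$. For $\theta=1$ we have $s_p(1)<0$ and $x_p(1)=1+7/\varepsilon$, and the damped state is given by

$$
x^\circ=8,\qquad \sigma_\varepsilon s^\circ=\varepsilon\sigma-(6+\varepsilon)a.
$$

By the choice of $a$, this means that

$$
x^\circ s^\circ=\gamma\ \text{ under (N)},\qquad \sigma_\varepsilon s^\circ=\gamma a\ \text{ under (R)}.\tag{25}
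$$

The line of the damped state has $\beta_1<0<\beta_0$, and both coefficients have finite nonzero limits as $\gamma\downarrow0$. By (8), the state at $q$ for $\theta=1$ therefore stays bounded, and bounded away from zero.

*Step 2: the linear program.* We form a finite weighted list of labelings, in which constant labelings are regarded as affine ones with zero slopes.

1. Take every trigger with weight $1$.
2. Using Proposition 2, add affine labelings with rational weights so that, for each counter, the weighted sum of the matrices is zero. Scale their slopes beforehand so that $|\xi_v|\le x_v/2$ and $|\zeta_v|\le s_v/2$ for all $v$.
3. Divide the weight of each labeling equally between itself and its reflection.
4. Add a constant *marker* labeling with weight $1$. It equals $(2,1)$ at the middle of the segment of every nonhalting instruction, and $(1,1)$ at all entries and exits. It exists by Lemma 3.
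5. Using Proposition 1, add constant labelings with rational weights so that the weighted sum of the defects of all bases is zero.

Apart from the triggers and their reflections, the labelings are drawn from a finite set independent of $\gamma$. Only their weights depend on $\gamma$.

Clear denominators, and repeat each labeling according to its weight. This gives $n$ labelings, which we take as coordinates. For $v\in V$ and $\theta\in\mathbb R^k$, let $x(v,\theta)$ and $s(v,\theta)$ be the vectors of their entries, each labeling being evaluated at the component $\theta_l$ of its own counter. The vector $\bar x:=x(h,\theta)$ does not depend on $\theta$. Put $s(*,\theta):=(1/\bar x_i)_{i=1}^n$. Then

$$
\big(x(u,\theta)-\bar x\big)'s(v,\tilde\theta)=0\qquad\text{for all }u\in V,\ v\in V^*,\ \theta,\tilde\theta\in\mathbb R^k.\tag{26}
$$

Indeed, the constant term vanishes by item 5, the linear terms by item 3, and the bilinear terms by item 2.

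Let $A$ be a rational matrix of full row rank whose kernel is spanned by the vectors $x(u,\theta)-\bar x$. Put $b:=A\bar x$ and $c:=0_n$. By (26), all the vectors $x(v,\theta)$ satisfy $Ax=b$, and all the vectors $s(v,\theta)$ lie in $(\ker A)^\perp$. The same is then true at the damped states. Since every vertex has a predecessor, Lemma 1 gives $x(v,\theta)'s(v,\theta)=n$ for all $v\in V$ and all $\theta$.

*Step 3: the simulation.* A run of the machine defines a walk in the graph, starting at the entry of its first instruction. Let $\theta_l$ start at $2^{-\nu_l}$, where $\nu_l$ is the initial content of counter $l$, and update it by the multipliers along the walk. Then $\theta\in\,]0,1]^k$ throughout. At a fork testing counter $l$, the walk takes the zero edge if $\theta_l=1$. Otherwise $\theta_l\le1/2$, and the walk moves to $p$.

List the points $(x(v,\theta),s(v,\theta))$ along the walk, inserting the damped point before traversing each zero edge. If the walk reaches $h$, append the point $(\bar x,s(*,\theta))$ infinitely many times. We claim that this list is the sequence $(x^r,z^r/\mu_r)$ generated from its first element, taken with $\mu_0=1$.

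By Step 1 and item 2, there is $B>1$, independent of small $\gamma$, such that all entries of the listed points lie in $[1/B,B]$. The sole exceptions are the second entries of the unreflected copies of a trigger at the damped point of its own fork. These are positive and satisfy (25). Take $\gamma_0<\sigma/B^2$, small enough for the preceding statements to hold. Then every listed point yields a point of $\mathcal W(\gamma)$. Moreover, passing from one listed point to the next satisfies the inequalities in the chosen step rule.

Suppose that the current point is not a fork with a zero counter. By Lemma 1, the full Newton step leads to the next listed point. This step is admissible, so $\alpha_r=1$.

Suppose now that the current point is a fork with $\theta_l=1$. Lemma 1 does not require $(\hat x,\hat s)$ to be positive, so it applies with $(\hat x,\hat s)=(x(p,\theta),s(p,\theta))$. The step of length $\varepsilon$ leads to the listed damped point, and is admissible. In a trigger coordinate $i$ we have $\Delta x_i>0>\Delta z_i$.

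- Under (N), the function $\alpha\mapsto(x_i+\alpha\Delta x_i)(z_i+\alpha\Delta z_i)-\gamma(1-\alpha+\alpha\sigma)\mu_r$ is a concave quadratic. It is positive at $0$ and, by (25), zero at $\varepsilon$. So it is negative for $\alpha>\varepsilon$.
- Under (R), (25) says that $z_i+\varepsilon\Delta z_i=\gamma z_i$.

In both cases $\alpha_r=\varepsilon$. This proves the claim.

*Step 4: conclusion.* Given $H$, start the machine with counters $(j,i_H,0,\dots,0)$. The starting point is a rational affine function of $\theta_1=2^{-j}$, which defines $\tilde w$ and $\hat w$. Two damped steps are never consecutive, and (i) follows.

If $j\in H$, the walk reaches $h$. From then on the steps are full and $x^r=\bar x$, while $z^r\to0_n$ and hence $y^r\to0_m$. This gives (ii).

If $j\notin H$, the marker coordinate of $x^r$ takes each of the values $1$ and $2$ infinitely often. Moreover, every second instruction executed is a test of the counter that remains zero. This gives (iii), with $N:=4L+2$. □

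The next two results refer to any one of the linear programs in Theorem 1, together with its parameters and its step rule.

**Corollary 1** *No algorithm, given a rational starting point in $\mathcal W(\gamma)$, decides whether the iterates converge. No algorithm decides whether $\alpha_r=1$ for all large $r$. No algorithm distinguishes the starting points for which $\limsup_r\mu_{r+1}/\mu_r=\sigma$ from those for which this upper limit is at least $1-\varepsilon$.*

*Proof* Apply Theorem 1 to a recursively enumerable set $H$ which is not recursive. The upper limit is $\sigma$ if $j\in H$, and $\sigma_\varepsilon\ge1-\varepsilon$ if $j\notin H$. □

We return to the computable estimates sought in [1]. When the limit in Theorem 1 exists, it is the fixed rational point $(\bar x,0_m,0_n)$. So a calmness modulus at the limit is one and the same number for all the convergent runs. Nevertheless, neither the rate nor the time needed to approach the limit can be computed.

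**Corollary 2** *Let $H$ be recursively enumerable but not recursive, and consider the starting points of Theorem 1.*

(i) *There is $\eta>0$ such that no algorithm computes $\limsup_r d(w^r,\Lambda)^{1/r}$ from $j$ with an error below $\eta$.*

(ii) *There is no computable function $R:\mathbb N\to\mathbb N$ such that $\|x^r-\bar x\|_\infty<1$ for all $j\in H$ and all $r\ge R(j)$.*

*Proof* (i) Since $c=0_n$ and $\bar x>0_n$, we have $\Lambda=\{x\ge0_n:Ax=b\}\times\{(0_m,0_n)\}$. The norm of $z^r/\mu_r$ is bounded, and bounded away from zero. Hence $d(w^r,\Lambda)$ lies between two positive multiples of $\mu_r$. The upper limit is therefore $\sigma$ if $j\in H$, and at least $\sigma(\sigma_\varepsilon/\sigma)^{1/N}>\sigma$ if $j\notin H$. Take $\eta$ to be half the difference.

(ii) The marker coordinate of $\bar x$ is $1$, and that of $x^r$ equals $2$ at least once during each nonhalting instruction. So for $j\in H$ the machine would execute at most $R(j)$ such instructions, and $H$ would be recursive. □

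*Remark 2* A constant objective is not essential. Add a variable $x_{n+1}\ge0$ with cost $1$ and a zero column in $A$, and start it at $x_{n+1}=\mu_0$. Then $z^r_{n+1}=1$ and $x^r_{n+1}=\mu_r$ for all $r$, and the other coordinates and the step lengths are unchanged. Nonuniqueness of the solution is essential: bounded feasible iterates with $\mu_r\to0$ converge whenever $\Lambda$ is a singleton.

*Remark 3* The proof gives no explicit value for $\gamma_0$ or for the size of the linear program. The starting points are not on the central path, and we make no claim about almost every starting point or about rounding errors. The simulation branches by means of damped steps. So the theorem does not settle the decidability question for the scheme of [1], in which every step is full.

We close with an illustration of what a complete convergence theory would have to contain.

*Example 1* Consider a program that ignores its input and searches for an even integer greater than $2$ which is not a sum of two primes. Theorem 1 yields a rational starting point from which the long-step method converges if and only if Goldbach's conjecture is false. In either case, the method reduces the duality gap by a factor of at least $1/\sigma$ every two iterations.
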